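# Reinforcement Learning When Corrupt Reward Reports Are in the Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with a faulty reward channel can protect itself by hearing about each state's reward from several states. Everitt et al. (2017) proved that when at most $q$ states are corrupt, $2q+1$ observers per state suffice to learn the true reward. Their time bound is exponential in the diameter. We determine what is possible with any number $m$ of observers. For $m>q$, the entire reward function can be narrowed down to $L=\lfloor m/(m-q)\rfloor$ candidates, whatever the observation graph, and the minimax time-averaged regret is exactly $1-1/L$. With $n$ states, diameter $D$ and a known graph, the candidates can be found in $O(Dn^2\ln 2L)$ steps once $n$ is large. This is optimal for $m\le 2q+1$. We also find the minimax regret, up to constants, when high rewards are plentiful, and the sharp constant in the quantilisation bound.

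## 1 Introduction

A reinforcement learning (RL) agent knows its task only through the rewards reported to it. If those reports are systematically wrong in some states, repeated visits will not correct them. A second opinion may help. In the *decoupled RL* model of Everitt et al. (2017), the reward of one state can be reported in other states, so that reports can be compared.

Their learnability theorem assumes that at most $q$ states are corrupt, and that each reward is observable from a safe state or from more than $2q$ states. Majority voting then recovers the true reward. With $n$ states, $A$ actions and diameter $D$, the expected time is at most $4DA^{2D}n^3$, and sublinear regret follows. The theorem is silent when the corrupt reports may be in the majority. Yet such reports can still be very informative.

**Example 1 (One faulty terminal).** A warehouse robot hears the value of each shelf at two terminals, and at most one terminal in the building is faulty. The reports conflict for $k$ shelves. Treating shelves separately leaves $2^k$ possibilities. But one terminal must explain every conflict, so at most two remain.

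**Example 2 (Ten faulty terminals).** Now ten terminals may be faulty, and each shelf is served by its own set of 16 terminals. The sets overlap arbitrarily. Voting would need 21 terminals per shelf. We will see that, again, at most two reward functions remain.

Later work on corrupt rewards has added structure to the corruption. Mancuso et al. (2019) assume Lipschitz rewards with spiky corruption, and Uesato et al. (2020) analyse additive corruption that is independent of the query. The work closest to our counting result is on attacked sensors. In our notation, Tan et al. (2025) observe that each *coordinate* has at most $\lfloor m/(m-q)\rfloor$ plausible values, and they search the exponentially large product of these sets. We prove that the same number bounds the plausible *vectors*. Returning a short list is the idea of list decoding (Elias, 1957), which Charikar et al. (2017) use for learning from untrusted data. Jagabathula et al. (2017) study related adversaries in crowdsourcing.

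On the exploration side, Tarbouriech et al. (2021) collect $B$ prescribed samples in $\tilde O(BD+D^{3/2}n^2A)$ steps. This already replaces the exponential bound above by $\tilde O(D^{3/2}n^2A)$. Up to logarithms, our bound is at least as good whenever $D\le n^2$, and it has a matching lower bound for large $n$.

Our contributions are the following.

- **List learnability.** With $m>q$ observers per state, an agent finds at most $L=\lfloor m/(m-q)\rfloor$ reward functions, one of which is certainly the true one (Theorem 15). The original learnability condition is the case $L=1$. The list size is optimal for every graph whose least observed state has $m$ observers, none of them safe (Theorem 9).
- **Exact regret.** The minimax time-averaged regret is $1-1/L$ for $m>q$, and $1-1/n$ for $m\le q$ (Theorems 9 and 16).
- **Learning time.** With a known graph, the list is found in $O(Dn^2\ln 2L+D^2nA\ln n)$ expected steps. The first term is optimal, including its logarithm (Theorem 10).
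- **Quantilisation.** Everitt et al. ask whether quantilisation has stronger guarantees when their observer condition nearly holds. We show that the regret improves abruptly at $m=q+1$, and find its order on both sides. For ordinary RL, their bound $2\sqrt{q/n}-q/n$ improves to $\sqrt{2q/n}-q/n$ when $q\le n/8$, which is optimal to within $2/n$ (Theorems 11, 18 and 19).

Section 2 sets up the model and Section 3 proves the negative results. Sections 4 and 5 give agents that match them, and Section 6 summarises.

## 2 Formalisation

The model is that of Everitt et al. A dot marks a true reward and a hat marks a reported one.

**Definition 3 (Decoupled CRMDP).** A *corrupt reward MDP with decoupled feedback* consists of

- a set $\mathcal S$ of $n\ge2$ states, a set of $A$ actions, and a transition function $T$;
- a finite set $\mathcal R\subset[0,1]$ and a true reward function $\dot R:\mathcal S\to\mathcal R$;
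- a report function $\hat R_s:\mathcal S\to\mathcal R\cup\{\#\}$ for each state $s$, where $\#$ is a blank.

At step $t=0,1,\dots$ the agent sees its state $s_t$ and a pair $(x,\hat R_{s_t}(x))$, with $x$ drawn uniformly from $\mathcal S$ independently of the past. We say that it has *read* the pair $(s_t,x)$. It then acts.

The *observers* of $x$ are $O_x=\{s:\hat R_s(x)\ne\#\}$. These sets form the *observation graph*. A state $s$ is *corrupt* if $\hat R_s(x)\notin\{\dot R(x),\#\}$ for some $x$. Throughout, the diameter is at most $D<\infty$: from any state, some policy reaches any other given state in expected time at most $D$.

**Assumption 4 (Limited corruption with $m$ observers).** At most $q$ states are corrupt, and none of them lies in a given set $\mathcal S^{\rm safe}$. Every state has an observer in $\mathcal S^{\rm safe}$ or has at least $m$ observers, where $1\le m\le n$.

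Agents may randomise. They know $D,m,q$ and $\mathcal S^{\rm safe}$. They do not know $T$, and they know the graph only where we say so. Put

$$
L=\begin{cases}\lfloor m/(m-q)\rfloor & \text{if } m>q,\\ n&\text{if } m\le q.\end{cases}
$$

Note that $L=1$ exactly when $m>2q$.

**Definition 5 (Regret).** Let $\mathrm{Reg}(\mu,\pi,s_0,t)$ be the largest expected true reward attainable in the first $t$ steps of environment $\mu$ from $s_0$, minus that obtained by the agent $\pi$. The agent may be told $t$. Its *time-averaged regret* on a class $\mathcal M$ is

$$\limsup_{t\to\infty}\ \frac1t\sup_{\mu\in\mathcal M,\ s_0}\mathrm{Reg}(\mu,\pi,s_0,t).$$

**Definition 6 (List learner).** An *$L$-list learner* stops at some time $\tau$ and outputs at most $L$ functions. In every environment of the class, the output must contain $\dot R$ with probability one.

**Easy environments.** Only Sections 3.3 and 5 use the next assumption. Its first two parts come from Everitt et al. The third limits the influence of any one state.

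**Assumption 7 (Easy environment).** We have $\mathcal S^{\rm safe}=\emptyset$, and

1. every state has a *stay action*, which keeps the agent there;
2. for each $\delta\in[0,1]$, at most $\delta n$ states have true reward below $\delta$;
3. each state is an observer of at most $\Delta$ states.

Call $1-\dot R(x)$ the *loss* of $x$. Part 2 says that the $j$-th smallest reward is at least $j/n$. Equivalently,

$$\text{the $i$-th smallest loss is at most }(i-1)/n\qquad(1\le i\le n).\tag{1}$$

Ordinary RL, where each state observes only itself, has $m=\Delta=1$.

We write $H_u=\sum_{i=1}^u1/i$, with $H_0=0$. All constants hidden by $O(\cdot)$ are absolute.

## 3 The Problem of Too Few Observers

This section bounds what any agent can achieve. The bounds hold even if the agent is told $T$ and the observation graph.

### 3.1 Indistinguishable Environments

As in the No Free Lunch theorem of Everitt et al., the basic obstacle is that different true rewards can produce the same reports.

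**Lemma 8.** *Let $\nu$ be a distribution on finitely many environments that have the same reports and the same transition function, with stay actions. On this class, every agent has time-averaged regret at least*

$$\mathbb E_\nu\max_x\dot R(x)-\max_x\mathbb E_\nu\dot R(x).$$

*Proof.* The agent's trajectory has the same law in all the environments. Averaged over $\nu$, it therefore earns at most $\max_x\mathbb E_\nu\dot R(x)$ per step. An informed policy earns at least $(t-D)\max_x\dot R(x)$ by moving to a best state and staying. The worst-case regret is at least the average regret. ∎

**Theorem 9 (Lower bounds on list size and regret).**

1. *Fix any transition function and any graph in which some state $x$ has exactly $m>q$ observers, none of them safe. If $|\mathcal R|\ge L$, there are $L$ environments with this graph, at most $q$ corrupt states, identical reports and distinct true rewards.*
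2. *Fix any $m$ and $q$ and any transition function with stay actions. There is a class satisfying Assumption 4 on which every agent has time-averaged regret at least $1-1/L$.*

The idea is to divide the observers into camps, each large enough to be the honest one.

*Proof.* For part 1, split $O_x$ into $L$ groups of size at least $m-q$, and choose distinct $r_1,\dots,r_L\in\mathcal R$. Group $j$ reports $r_j$ for $x$. For all other states, the true reward and all non-blank reports equal $r_1$. In environment $j$, let $\dot R(x)=r_j$. Only observers of $x$ outside group $j$ are corrupt, and there are at most $q$ of them.

For part 2, take $\mathcal S^{\rm safe}=\emptyset$ and let the same $m$ states observe everything. Let $R_j$ be the indicator function of the $j$-th state, for $j\le L$. If $m>q$, form groups as above and let group $j$ report $R_j$. If $m\le q$, let every observer report zero everywhere. In both cases each $R_j$ can be the true reward with at most $q$ corrupt states. Apply Lemma 8 to the uniform distribution. ∎

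If $x$ has at most $q$ observers and none is safe, its reward is not constrained by the reports at all. Together with part 1, this shows that the condition of Everitt et al. is the weakest condition on the graph that guarantees exact learning.

### 3.2 Learning Time

**Theorem 10 (Lower bound on learning time).** *Let $n$ be even, $q<m\le\min\{2q+1,n/2\}$, $A\ge2$, $D\ge4\log_2n$ and $|\mathcal R|>L$. There is a class satisfying Assumption 4, with a single transition function and a single graph, in which every $L$-list learner has worst-case expected time at least $\frac18Dn^2\ln 2L$.*

*Proof.* **Construction.** Arrange the states $1,\dots,n$ as a binary tree, in which the children of $i$ are those of $2i$ and $2i+1$ that exist. There are $n/2$ leaves. At an internal node, the action selects a child. The move always succeeds, except at the root, where it succeeds with probability $2/D$ and otherwise has no effect. Every action at a leaf returns to the root. The diameter is at most $D/2+2\log_2n\le D$.

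Label the leaves by the residues modulo $n/2$. Let state $x$ be observed by the leaves $x+1,\dots,x+m$, so that each leaf observes $2m$ states. The class contains all rewards and reports on this graph with at most $q$ corrupt states, and $\mathcal S^{\rm safe}=\emptyset$. Run the learner from the root, in an environment with constant reward and no corruption. We may assume $\mathbb E\tau<\infty$.

**What must be read.** Almost surely, the learner reads at least $q+1$ observers of every $x$ before stopping. Otherwise, take a terminal history and output of positive probability in which at most $q$ observers of $x$ were read. Changing $\dot R(x)$ and its unread reports to any value in $\mathcal R$ gives another environment in the class. The history and output have the same probability there. The output would thus need $|\mathcal R|>L$ members.

Put $g=m-q$, and let $u_s$ be the number of unread non-blank pairs at leaf $s$. At time $\tau$, the average of $u_s$ over the leaves is at most $2g-2$. Consider

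$$\Phi=\sum_{s\text{ leaf}}(H_{2m}-H_{u_s}),$$

which starts at zero. Since $u\mapsto H_u$ is increasing and concave,

$$\Phi_\tau\ge\frac n2(H_{2m}-H_{2g-2})\ge\frac n2\ln\frac{2m+1}{2g-1}\ge\frac n4\ln 2L.$$

The last step uses that the ratio is at least $m/g\ge L$, and also at least $2$ because $2g-1\le m$.

**The cost of reading.** A step at leaf $s$ with $u_s>0$ raises $\Phi$ by $1/u_s$ with probability $u_s/n$. Nothing else changes $\Phi$. So the expected number of steps at leaves before $\tau$ is at least $\frac14n^2\ln 2L$. Each of these is preceded by its own departure from the root. Any step is such a departure with conditional probability at most $2/D$. Hence $(2/D)\,\mathbb E\tau\ge\frac14n^2\ln 2L$. ∎

### 3.3 Easy Environments

**Theorem 11 (Lower bounds in easy environments).** *Let $m\le\Delta$, let $\Delta$ divide $n$, and put $\varepsilon=q\Delta/(mn)$. For any transition function with stay actions, there is a class satisfying Assumptions 4 and 7 on which every agent has time-averaged regret at least*

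1. *$\Delta/(6n)$, if $q<m\le2q$;*
2. *$\sqrt{2\varepsilon'}-\varepsilon'-2\Delta/n\ \ge\ \frac14\sqrt\varepsilon$, if $m\le q$ and $\varepsilon\le1/8$, where $\varepsilon'=\lfloor q/m\rfloor\Delta/n$.*

In part 2, the states that look better are made more likely to be misreported. The probabilities are chosen to cancel their apparent advantage.

*Proof.* Take $\mathcal R=\{0,1/n,\dots,1\}$. Divide the states into $N=n/\Delta$ blocks of size $\Delta$. In each block, $m$ of the states observe the whole block. By (1), some state always has loss zero. By Lemma 8, it therefore suffices to give a random environment with fixed reports in which every state has expected loss at least the claimed bound.

**Part 1.** Here $\Delta\ge m\ge2$. Choose disjoint sets $X_1,X_2$ of size $d=\lfloor\Delta/2\rfloor\ge\Delta/3$ in the first block. In environment $j$, the loss is $0$ on $X_j$ and $d/n$ elsewhere, so (1) holds. Split the observers of the first block into two groups of size at most $q$, with group $j$ reporting according to environment $j$. All other observers report loss $d/n$. With $j$ uniform, every state has expected loss at least $d/(2n)\ge\Delta/(6n)$.

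**Part 2: probabilities.** Let $b=\lfloor q/m\rfloor$, so that $\varepsilon'=b/N$. Put

$$\gamma=\sqrt{2\varepsilon'}-\varepsilon',\qquad v=\gamma-\frac1N,\qquad \beta=1-\frac{b+1}{2N}.$$

Expanding $(\gamma+\varepsilon')^2=2\varepsilon'$ gives

$$\beta-v\ \ge\ 1-\frac{\varepsilon'}2-\gamma=\frac{\gamma^2}{2\varepsilon'}>0.\tag{2}$$

Starting from $y_1=0$, define $p_j\in[0,1)$ and $y_{j+1}$ for $j=1,\dots,N$ by

$$p_j(\beta-v)=(1-p_j)(v-y_j/N)_+,\qquad y_{j+1}=y_j+1-p_j.$$

The first equation implies

$$p_j\beta+(1-p_j)\,y_j/N\ge v.\tag{3}$$

Since $0<y_{j+1}-y_j\le1$, we also have

$$(\beta-v)\sum_jp_j=\sum_j(y_{j+1}-y_j)(v-y_j/N)_+\le\int_0^\infty(\gamma-y/N)_+\,dy=\frac{N\gamma^2}2.$$

With (2), this gives $\sum_jp_j\le b$.

**Part 2: environments.** We choose bad blocks by systematic sampling (Madow, 1949). Let $P_j=p_1+\dots+p_j$ and draw $\theta$ uniformly from $[0,1)$. Call block $j$ *bad* if $\lfloor P_j+\theta\rfloor>\lfloor P_{j-1}+\theta\rfloor$, and *good* otherwise. Block $j$ is bad with probability $p_j$, and at most $\lceil P_j\rceil$ of the first $j$ blocks are bad. So there are $b'\le b$ bad blocks in total, and at least $j-1-\lceil P_{j-1}\rceil=\lfloor y_j\rfloor$ good blocks precede block $j$.

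The observers of block $j$ always report loss $\lfloor y_j\rfloor/N$ for its states. In good blocks this is the true loss. The bad blocks receive the true losses $(N-b')/N,\dots,(N-1)/N$ in uniformly random order. At most $bm\le q$ states are corrupt.

List the good blocks in order, followed by the bad blocks by increasing loss. The $i$-th block in this list has loss at most $(i-1)/N$, so (1) holds.

Given that a block is bad, its expected loss is at least $\beta$. By (3), every state has expected loss at least $v-1/N=\gamma-2\Delta/n$. Finally, $1/N\le\varepsilon'\le1/8$ and $\varepsilon'\ge\varepsilon/2$ give

$$\gamma-2/N\ge\sqrt{2\varepsilon'}-3\varepsilon'\ge\sqrt{\varepsilon'/8}\ge\sqrt\varepsilon/4.\qquad∎$$

## 4 Decoupled Reinforcement Learning Without a Majority

We now match Theorems 9 and 10. We first count the reward functions that can explain a set of reports, and then show how to collect the reports.

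### 4.1 Counting Explanations

**Definition 12 (Candidates).** A *table* on a set $X$ of states gives, for each $x\in X$, a set $O_x$ of observers and a reported value from each of them. For a function $R$ on $X$, let $C(R)$ be the set of observers that contradict $R$ somewhere in the table. Call $R$ a *candidate* if $|C(R)|\le q$.

The true reward is a candidate for every table made of the environment's reports.

**Theorem 13 (Few explanations).** *If every $x\in X$ has at least $m$ observers in the table, then*

$$\sum_R\big(m-|C(R)|\big)_+\le m.\tag{4}$$

*In particular, for $m>q$ there are at most $\lfloor m/(m-q)\rfloor$ candidates.*

If the same $m$ observers report on everything, (4) is immediate, since each observer agrees with only one function. In a general table, an observer can agree with many candidates. The proof instead tracks the observers that a whole family of functions must declare corrupt.

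*Proof.* For a finite non-empty family $F$ of functions, let $K(F)=\bigcap_{R\in F}C(R)$. We prove by induction on $|F|$ that

$$\sum_{R\in F}\big(m-|C(R)|\big)\le m-|K(F)|.\tag{5}$$

For $|F|=1$ this is an equality. Otherwise, choose $x$ at which members of $F$ differ. Partition $F$ into $F_1,\dots,F_k$ according to their values $r_1,\dots,r_k$ at $x$. Put

$$K=K(F),\qquad w=m-|K|,\qquad M=|O_x\setminus K|\ge w.$$

Let $a_i$ be the number of observers in $O_x\setminus K$ that report $r_i$ for $x$, so that $\sum_ia_i\le M$. The other $M-a_i$ observers in this set contradict every member of $F_i$. Hence $|K(F_i)|\ge|K|+M-a_i$. By induction, the left side of (5) is at most

$$\sum_{i=1}^k(w-M+a_i)\le k(w-M)+M\le w.$$

This proves (5). Applying it to the functions with $|C(R)|<m$, if there are any, gives (4). Each candidate contributes at least $m-q$ to that sum. ∎

For $m>q$, the candidates can be computed in polynomial time. Add the states of $X$ one at a time. Extend each surviving partial function by each value reported for the new state, and discard extensions with more than $q$ contradicting observers. No candidate is missed, because an unreported value is contradicted by more than $q$ observers. By Theorem 13, at most $L$ partial functions survive each round.

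### 4.2 Collecting the Reports

The agent must reach the states whose reports it wants, without knowing $T$. Let $W_0\supseteq W_1\supseteq\cdots$ be sets of *wanted* states, with $W_t$ determined by the history before step $t$. Let $\tau$ be the first time at which $W_t$ is empty. Let $B$ count the *wanted visits*, meaning the steps $t<\tau$ with $s_t\in W_t$.

**Lemma 14 (Navigation).** *There is an agent with $\mathbb E\tau=O(D\,\mathbb EB+D^2nA\ln n)$.*

The agent gradually raises optimistic distance estimates, as in real-time search (Korf, 1990). Its tests rely on Ville's inequality: a non-negative supermartingale starting at $1$ ever reaches $c$ with probability at most $1/c$.

*Proof.* **The agent.** Put $\kappa=\lceil2D\rceil$. The agent works in *runs*. At the start of a run, every state gets height $h(s)=\kappa$. At each height, a state tests its $A$ actions one after another. Each test starts with capital $1$.

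If $s_t\in W_t$, the agent acts arbitrarily and updates nothing. Otherwise it takes the action under test at $s_t$, and multiplies that test's capital by

$$f_t=\frac{h_t(s_{t+1})+1}{h_t(s_t)},$$

where $h_t$ denotes the heights at the start of step $t$. A test ends when its capital is at least $2n^2$. When all $A$ tests at $s$ have ended, $h(s)$ rises by one. If this would take it above $2\kappa$, the run *fails* instead, and a new run begins.

**A run fails with probability at most $1/2$.** For each state $z$, let $V_z(s)\in[0,D]$ be the minimal expected time to reach $z$ from $s$. For $s\ne z$, the Bellman equation gives an action $a_z(s)$ whose next state $s'$ satisfies $\mathbb EV_z(s')=V_z(s)-1$. Put $U_z(s)=\kappa+\lceil2V_z(s)\rceil\le2\kappa$. Under that action,

$$\mathbb E[U_z(s')+1]\le\kappa+2(V_z(s)-1)+2\le U_z(s).$$

For each fixed pair $s\ne z$, consider the test of $a_z(s)$ at state $s$ and height $U_z(s)$. The product of $(U_z(s_{t+1})+1)/U_z(s)$ over the steps of this test is a non-negative supermartingale. By Ville's inequality and a union bound, with probability at least $1/2$ none of these products ever reaches $2n^2$. This holds conditionally on the history before the run.

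Suppose the run fails at a step $t<\tau$, and choose $z\in W_t$. Then $z$ has been wanted throughout the run, so its height is still $\kappa=U_z(z)$. Consider the first attempt to raise some $h(s)$ above $U_z(s)$. We have $s\ne z$, and $h\le U_z$ up to that moment. The test of $a_z(s)$ at height $U_z(s)$ has ended, and its capital is at most the corresponding product. So that product reached $2n^2$.

This proves the claim, and the expected number of runs is at most $2$.

**Runs are short.** Consider the first $u$ steps of a run, of which $B'$ are wanted visits. Define $f_t$ by the same formula for all these steps, and note that $f_t\le3$. There are at most $nA(\kappa+1)$ tests, each with capital at most $6n^2$. Therefore

$$\sum_t\ln f_t\le B'\ln3+nA(\kappa+1)\ln(6n^2).$$

On the other hand,

$$\ln f_t\ge\frac1{2\kappa+1}+\ln h_t(s_{t+1})-\ln h_t(s_t).$$

The differences telescope, apart from the increases of $\ln h$, which total at most $n\ln2$. The initial height is the smallest possible, so

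$$\sum_t\ln f_t\ge\frac u{2\kappa+1}-n\ln2.$$

Thus $u=O(DB'+D^2nA\ln n)$ on every sample path. Sum over the runs and take expectations. ∎

To read a requested set of pairs, let $W_t$ be the set of states that still have an unread requested pair. Suppose $u$ pairs are requested at $s$. By the coupon collector's calculation, the expected number of wanted visits to $s$ is at most

$$nH_u\le nu.\tag{6}$$

### 4.3 Overcoming a Corrupt Majority

The next two theorems are the main result.

**Theorem 15 (List learnability of $\dot R$).** *Under Assumption 4 with $m>q$, there is an $L$-list learner, where $L=\lfloor m/(m-q)\rfloor$. If the observation graph is known, its expected time is*

$$O\big(Dn^2\ln 2L+D^2nA\ln n\big).$$

*If the graph is unknown, the same holds with $\ln n$ in place of $\ln 2L$.*

Reading every report costs a factor $\ln n$. To avoid this, the agent first reads enough to obtain a list about twice too long. It then finishes reading only the few states that tell the members of this list apart.

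*Proof.* Let $X$ be the set of states without a safe observer. Outside $X$, one safe report gives the true reward. So it suffices to read those safe reports and produce a list of functions on $X$.

If the graph is unknown, request all $n^2$ pairs and output the candidates for the resulting table on $X$. Theorem 13, Lemma 14 and (6) give the claim.

Now let the graph be known. Retain exactly $m$ observers for each $x\in X$, and ignore its other observers. Put $g=m-q$, so that $m/g<L+1\le2L$. There are three stages, each using Lemma 14.

**Stage 1.** Visit every state $k=\lceil n\ln(4m/g)\rceil$ times. This takes $nk=O(n^2\ln 2L)$ wanted visits.

For $x\in X$, let $Z_x$ count the retained observers $s$ for which $(s,x)$ is still unread. The first $k$ draws at different states are independent. So $Z_x$ is dominated by a binomial variable with $m$ trials and probability $p=(1-1/n)^k\le g/(4m)$. Every integer $y$ satisfies $y_+\le2^{y-1}$, and hence

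$$\mathbb E\big(Z_x-\lfloor g/2\rfloor\big)_+\le2^{-g/2}(1+p)^m\le2^{-g/2}e^{g/4}\le1.$$

**Stage 2.** For each $x\in X$, request $(Z_x-\lfloor g/2\rfloor)_+$ of its unread retained pairs. For each $x\notin X$, request one safe report. The expected number of requests is at most $n$. By (6), this stage takes at most $n^2$ wanted visits in expectation.

Every $x\in X$ now has at least $m'=m-\lfloor g/2\rfloor$ read reports. Let $F$ be the set of candidates for this table. It contains the true reward restricted to $X$, and Theorem 13 gives

$$|F|\le\frac{m'}{m'-q}\le\frac{2m}g<2L+2.$$

**Stage 3.** Choose $Y\subseteq X$ with $|Y|\le|F|-1\le2L$ such that the members of $F$ have distinct restrictions to $Y$. Such a set is obtained by repeatedly adding a state that separates two members not yet separated. Each addition increases the number of distinct restrictions (cf. Bondy, 1972).

Request all retained pairs $(s,x)$ with $x\in Y$. By (6), this takes at most $n^2H_{2L}$ wanted visits in expectation. Output those members of $F$ whose restrictions are candidates for the resulting table on $Y$. The true reward is among them. This table has $m$ observers per state, so by Theorem 13 at most $L$ functions are output.

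The three stages together take $O(n^2\ln 2L)$ wanted visits in expectation. Lemma 14 gives the time bound. ∎

**Theorem 16 (Minimax regret).** *Under Assumption 4, for all $m$ and $q$ and every horizon $t\ge2$, there is an agent $\pi$ such that in every environment*

$$\mathrm{Reg}(\mu,\pi,s_0,t)\le\Big(1-\frac1L\Big)t+O\Big(Dn\sqrt{At\ln t}+Dn^2\ln n+D^2nA\ln n\Big).$$

*The agent need not know the graph. By Theorem 9, the coefficient $1-1/L$ cannot be improved.*

As in Everitt et al., we follow reward learning with UCRL2. Here it is run on a random member of the list.

*Proof.* We use two standard facts about an MDP with rewards in $[0,1]$, diameter at most $D$ and optimal average reward $\rho$ (Jaksch et al., 2010). First, the optimal bias has span at most $D$, so no policy has expected $t$-step reward above $t\rho+D$. Second, by their Theorem 2, UCRL2 with confidence parameter $\delta$ earns at least

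$$u\rho-34Dn\sqrt{Au\ln(u/\delta)}$$

in $u>1$ steps from any state, with probability at least $1-\delta$. Take $\delta=1/t$. The expected reward in any $u\le t$ steps is then at least $u\rho-E$, where $E=O(Dn\sqrt{At\ln t})$.

From now on, $\rho$ is the optimal average true reward.

Suppose $m>q$. The agent runs the list learner, picks a member $R$ of the list uniformly, and runs UCRL2 with rewards $R$. Conditionally on the learning phase, $R=\dot R$ with probability at least $1/L$. True rewards are non-negative, so the agent's expected true reward is at least $t\rho/L-\mathbb E\tau-E$.

Suppose $m\le q$. The agent picks a state $z$ uniformly and runs UCRL2 with the indicator of $z$ as its reward. Let $\rho_z$ be the optimal average of this indicator. No policy visits $z$ with long-run frequency above $\rho_z$, so $\rho\le\sum_z\dot R(z)\rho_z$. The agent's expected true reward is therefore at least

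$$\frac1n\sum_z\dot R(z)(t\rho_z-E)\ge\frac{t\rho}n-E.$$

In both cases, subtract from $t\rho+D$ and use $\rho\le1$. ∎

### 4.4 Implications

- **Exact learning.** For $m>2q$ the list has one member and regret is sublinear. With a known graph, the original time bound $4DA^{2D}n^3$ becomes $O(Dn^2+D^2nA\ln n)$.
- **Optimal time.** With a known graph and $n\ge DA\ln n$, the first term in Theorem 15 dominates. In the range of Theorem 10, the minimax learning time is then $\Theta(Dn^2\ln 2L)$.
- **Unknown corruption.** An agent that does not know $q$ can read all pairs and list the functions on $X$ with $|C(R)|<m$. By (4), it can pick each of them with probability at least $1-|C(R)|/m$. The proof of Theorem 16 then gives time-averaged regret at most $c/m$, where $c$ is the actual number of corrupt states.

## 5 Quantilisation with Decoupled Feedback

The hard environments in Theorem 9 have a single rewarding state. Under Assumption 7 there are many good states, and much smaller regret is possible. Both agents in this section read all pairs, choose a state, go there and stay. By Lemma 14, the expected time until they settle is bounded independently of the horizon. Their time-averaged regret is therefore at most the expected loss of the chosen state.

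### 5.1 Any Number of Observers

A quantiliser (Taylor, 2016) chooses at random among the options that look best. Everitt et al. select these options by a reward threshold. We select them by rank.

**Definition 17 (Rank quantiliser).** Put $\varepsilon=q\Delta/(mn)$. For each state $x$, draw an observer uniformly from $O_x$ and use its report as the score of $x$. Choose uniformly among the $k=\lfloor n\sqrt{2\varepsilon}\rfloor$ states with the highest scores, breaking ties by a fixed order.

**Theorem 18 (Sharp quantilisation).** *Under Assumptions 4 and 7 with $0<\varepsilon\le1/8$, the rank quantiliser has time-averaged regret at most $\sqrt{2\varepsilon}-\varepsilon$.*

When $m$ divides $q$ and $\Delta$ divides $n$, Theorem 11 shows that no agent improves on this by more than $2\Delta/n$.

*Proof.* The hypotheses give $1\le k\le n/2$. Call a state *misreported* if its score differs from its true reward. If $C$ is the set of corrupt states, the expected number of misreported states is at most

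$$\sum_x\frac{|O_x\cap C|}m\le\frac{q\Delta}m=\varepsilon n.$$

Sort the states by increasing true loss, with the same tie-breaking order. By (1), a state with $i$ predecessors has loss at most $i/n$. Summed over the $k$ selected states, the number of predecessors is $\binom k2+I$. Here $I$ counts the pairs in which an unselected state precedes a selected one.

Each such pair contains a misreported state, and any state lies in at most $\max\{k,n-k\}=n-k$ such pairs. So $\mathbb EI\le\varepsilon n(n-k)$. Writing $K=n\sqrt{2\varepsilon}$, the expected loss is at most

$$\frac{k-1}{2n}+\frac{\varepsilon(n-k)}k=\frac1{2n}\Big(2K+\frac{(K-k)^2}k-1\Big)-\varepsilon\le\sqrt{2\varepsilon}-\varepsilon.\qquad∎$$

### 5.2 More Observers than Corrupt States

When $m>q$, every state has an honest observer. This is enough to learn all but a few rewards exactly. Call $x$ *disputed* if two candidates for the full table differ at $x$. The reward of an undisputed state is known, since $\dot R$ is a candidate.

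**Theorem 19 (Few disputed states).** *If every state has more than $q$ observers and observes at most $\Delta$ states, then fewer than $6\Delta$ states are disputed. Under Assumptions 4 and 7 with $m>q$, some agent therefore has time-averaged regret at most $6\Delta/n$.*

The corrupt states may lie about as many as $q\Delta$ rewards, but the number left in doubt does not grow with $q$. The reason is that the observer sets of disputed states must overlap heavily.

*Proof.* For each disputed $x$, fix candidates $R,R'$ that differ at $x$. Split $O_x$ into two *sides*: the observers that report $R(x)$, and the rest. For every candidate $R''$, the set $C(R'')$ contains one of these sides. The first side lies in $C(R')$ and the second in $C(R)$. So both have size at most $q$, and both are non-empty because $|O_x|>q$.

Let $e_x\ge1$ be the size of the smaller side. Let $C_x$ be one of $C(R),C(R')$ that contains a side of size $|O_x|-e_x$. Then

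$$|C_x\setminus O_x|\le q-(|O_x|-e_x)<e_x.\tag{7}$$

Suppose there are $k\ge1$ disputed states. At least $k(k+1)/2$ ordered pairs $(x,y)$ of them satisfy $e_y\ge e_x$, counting those with $x=y$. For each such pair, let $\sigma_{xy}$ be a side of $y$ contained in $C_x$, and write

$$1=\frac{|\sigma_{xy}\cap O_x|}{|\sigma_{xy}|}+\frac{|\sigma_{xy}\setminus O_x|}{|\sigma_{xy}|}.\tag{8}$$

Fix $y$. Each of its two sides $\sigma$ satisfies $\sum_x|\sigma\cap O_x|\le\Delta|\sigma|$. So the first terms of (8) sum over $x$ to at most $2\Delta$.

Now fix $x$. Since $|\sigma_{xy}|\ge e_y\ge e_x$, the second terms sum over $y$ to at most

$$\frac1{e_x}\sum_y|O_y\cap(C_x\setminus O_x)|\le\frac{\Delta\,|C_x\setminus O_x|}{e_x}<\Delta,$$

by (7). Summing (8) over all the pairs gives $k(k+1)/2\le3\Delta k$, so $k<6\Delta$.

The regret bound is trivial if $n\le6\Delta$. Otherwise, one of the $k+1$ best states is undisputed, and by (1) its loss is at most $k/n$. The agent chooses the best undisputed state. ∎

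## 6 Conclusions

We have extended the learnability theorem for decoupled RL to settings without an honest majority, with matching lower bounds. The table shows the minimax time-averaged regret, in the worst case over graphs and dynamics. The lower bounds in the second row take $\Delta$ to divide $n$, and its first entry assumes $q\Delta/(mn)\le1/8$.

| | $m\le q$ | $q<m\le2q$ | $m>2q$ |
|---|---|---|---|
| Assumption 4 | $1-1/n$ | $1-1/\lfloor m/(m-q)\rfloor$ | $0$ |
| Assumptions 4 and 7 | $\Theta\big(\sqrt{q\Delta/(mn)}\big)$ | $\Theta(\Delta/n)$ | $0$ |

The zeros in the last column are due to Everitt et al. Two lessons follow from the other entries.

- *One honest report per state is already valuable.* The same corrupt states must explain every disagreement, so the number of possible reward functions does not grow with the environment.
- *There are two thresholds.* Exact learning begins at $2q+1$ observers. Short lists, and exact learning of all but $6\Delta$ rewards, begin at $q+1$.

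**Future work.**

- (Navigation) We do not claim that the term $D^2nA\ln n$ is optimal. What is the learning time when $DA$ is large compared with $n$?
- (Approximate reports) Honest observers here agree exactly. How large must the list be if they agree only up to a small error?
- (Particular graphs) The list size is optimal graph by graph, whereas the regret bounds are optimal in the worst case over graphs. Which features of a given graph determine its minimax regret?

## References

- J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 1972.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- P. Elias. List decoding for noisy channels. Technical report, MIT, 1957.
- T. Everitt, V. Krakovna, L. Orseau, M. Hutter and S. Legg. Reinforcement learning with a corrupted reward channel. arXiv:1705.08417, 2017.
- S. Jagabathula, L. Subramanian and A. Venkataraman. Identifying unreliable and adversarial workers in crowdsourced labeling tasks. *JMLR* 18, 2017.
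- T. Jaksch, R. Ortner and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR* 11, 2010.
- R. Korf. Real-time heuristic search. *Artificial Intelligence* 42, 1990.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 1949.
- J. Mancuso, T. Kisielewski, D. Lindner and A. Singh. Detecting spiky corruption in Markov decision processes. arXiv:1907.00452, 2019.
- X. Tan, P. Ong, P. Tabuada and A. Ames. Computationally efficient safe control of linear systems under severe sensor attacks. arXiv:2502.20718, 2025.
- J. Tarbouriech, M. Pirotta, M. Valko and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.
- J. Taylor. Quantilizers: a safer alternative to maximizers for limited optimization. *AAAI Workshop on AI, Ethics, and Society*, 2016.
- J. Uesato, R. Kumar, V. Krakovna, T. Everitt, R. Ngo and S. Legg. Avoiding tampering incentives in deep RL via decoupled approval. arXiv:2011.08827, 2020.
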